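# Swap-Agnostic Regression by Betting at the Midpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Dewasurendra (2026) reduced swap-agnostic learning of a Lipschitz proper loss to online square-loss regression. One regressor of concave regret $R$ at each of $N+1$ grid points gives swap regret $O(NR(T/N)+T/N^2)$ with high probability.

We give a simpler, self-contained proof for the same algorithm. Measured from the midpoint of the two candidate forecasts, the residual does not depend on the random draw. The algorithm then plays a fair game, and one pointwise inequality charges its excess loss to the logarithm of a gambler's wealth. No conditional variance or Bernstein-type estimate is needed. The discretization term improves by a factor of 32.

We also derive the matching online lower bounds from one stopped random walk. This replaces an imported recalibration theorem and a multiscale construction, and it removes a logarithmic loss.

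## 1 Introduction

A forecast is swap-agnostic if it cannot be improved by reading its value and handing the case to a hypothesis chosen for that value (Gopalan et al., 2023). Online, the possible improvement is

$$
\mathrm{SwapReg}_T(\ell,\mathcal H)=\sup_{\phi:[0,1]\to\mathcal H}\sum_{t=1}^T\big[\ell(p_t,y_t)-\ell(\phi(p_t)(x_t),y_t)\big].
$$

For linear classes and squared loss, Garg et al. (2024) and Luo et al. (2025) obtained time exponents $3/4$ and $3/5$. Okoroafor (2026a) reached $1/3$ for finite classes and Lipschitz proper losses. The main theorem of Dewasurendra (2026, Theorem 3) extends this to every class with a suitable regression oracle. That paper also shows that the resulting linear and nonparametric rates are optimal up to logarithms.

The algorithm is very plain. It finds neighboring grid points whose regressors disagree in sign and randomizes so that the selected output has mean zero. We show that this zero mean is the only probabilistic fact about the draw that the analysis needs.

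**Contributions.** The algorithm and the rates are due to Dewasurendra. We contribute the following proofs.

- We prove the reduction at full strength, with $LT/(2N^2)$ in place of $16LT/N^2$ and the other terms unchanged (Theorem 4). The argument consists of one derivative, one pointwise inequality, and Markov's inequality.
- We obtain the $\Omega(T^{1/3}d^{2/3})$ lower bound and both sequential-entropy lower bounds from a single lemma (Section 4). One family of classes covers every entropy exponent, with no logarithmic loss.

## 2 Setup and Closest Proofs

Let $\mathcal H\subseteq[0,1]^{\mathcal X}$. In round $t$ the forecaster sees a context $x_t$ and announces a distribution on $[0,1]$. The adversary fixes $y_t\in\{0,1\}$, the forecast $p_t$ is drawn, and $y_t$ is revealed. The adversary may use the whole past and the announced distribution, but not the current draw. A map $\phi:[0,1]\to\mathcal H$ is called a selector.

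For a loss $\ell:[0,1]\times\{0,1\}\to\mathbb R$, put $\Delta(q)=\ell(q,1)-\ell(q,0)$. The loss is proper if

$$
\ell(q,0)+q\Delta(q)\le \ell(q',0)+q\Delta(q')\qquad\text{for all }q,q'\in[0,1]. \tag{1}
$$

We assume that $\ell$ is proper, that its two partial losses are Lipschitz, and that $\Delta$ is $2L$-Lipschitz with $L>0$. This includes the original hypothesis of $L$-Lipschitz partial losses. It also allows $L=1/2$ for the half-Brier loss $\ell_B(q,y)=(q-y)^2/2$, so that loss needs no separate treatment.

**Table 1:** Ingredients of the two sets of proofs.

| Step | Dewasurendra (2026) | This paper |
|---|---|---|
| Proper loss to square loss | Bregman representation, differentiability of the Bayes risk, co-coercivity | sign of one derivative |
| Effect of the draw | bias bounded by a conditional second moment | no bias |
| Tail bound | imported Bernstein-type inequality, drift-corrected supermartingale | $u-u^2\le\log(1+u)$ for a product of bets |
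| Linear and low-entropy lower bounds | imported recalibration theorem, imported reduction, direct sum | stopped walk |
| High-entropy lower bound | second, multiscale class with its own covering argument | same walk, same class |

### 2.1 Where the earlier proof does extra work

Let $a_t$ be the output of the sampled regressor and $z_t=y_t-p_t$. The algorithm makes $a_t$ conditionally centered. The product $z_ta_t$ is not centered, because both factors depend on the draw. Following Okoroafor (2026a), the earlier proof bounds this bias by $N^{-1}\sqrt{\mathbb E_ta_t^2}$. A conditional moment must then be cancelled inside an exponential moment. This calls for an inequality with a negative quadratic remainder,

$$
e^{\eta za-2\eta^2a^2}\le 1+\eta za-\eta^2a^2/4\qquad(|a|,|z|\le1,\ 0<\eta\le1/4),
$$

which is quoted from the finite-class paper.

We replace $p_t$ by the midpoint $m_t$ of its two possible values. The factor $y_t-m_t$ is fixed before the draw, so $(y_t-m_t)a_t$ is exactly centered. The replacement is paid for on each realized round by completing a square. Neither the bias estimate nor the inequality that cancels it is then required.

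### 2.2 Relation to defensive forecasting and calibration

Randomizing between neighboring forecasts goes back to Foster (1999), and the zero-mean rule below appears in Okoroafor (2026a). Betting against the forecaster's own randomization is an idea from randomized defensive forecasting (Vovk and Shafer, 2005; Vovk, 2007). The bound $u-u^2\le\log(1+u)$ is the one behind the Prod algorithm (Cesa-Bianchi et al., 2007). The statement of Lemma 1 is known from Okoroafor (2026a), and Hu et al. (2026) use a similar comparison. We prove it from the classical first-order condition for properness (Shuford et al., 1966).

In our hard instance, each context reveals the Bernoulli mean of its label. Such instances were used for multicalibration by Collina et al. (2026) and for recalibration by Hu et al. (2026). Liu et al. (2026) combine them with a loss chosen in hindsight to bound omniprediction from below. Okoroafor (2026b) uses separated centers with hidden signs for offline swap multicalibration. We take the comparator classes and the nearest-anchor selector from Dewasurendra (2026), where that selector serves only the high-entropy case. The stopped walk lets it serve every case.

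## 3 The Reduction

Define

$$
g_{p,q}=\frac{\Delta(p)-\Delta(q)}{2L},\qquad
\mathcal G_i=\{x\mapsto g_{i/N,\,h(x)}:h\in\mathcal H\}\quad(0\le i\le N).
$$

**Lemma 1 (Comparison with square loss).** *For $p,q\in[0,1]$, $y\in\{0,1\}$, and $z=y-p$,*

$$
\ell(p,y)-\ell(q,y)\le L\big[z^2-(z-g_{p,q})^2\big].
$$

*Proof.* Fix $p$ and $y$, and write $g(q)=g_{p,q}$. The claim is that the Lipschitz function $F(q)=\ell(q,y)-L(z-g(q))^2$ is smallest at $q=p$.

Adding (1) to its copy with $q$ and $q'$ exchanged shows that $\Delta$ is nonincreasing. Thus $g$ is nondecreasing and $1$-Lipschitz, with $g(p)=0$. At almost every $q$ both partial losses are differentiable. There the first-order condition in (1) reads $\ell'(q,0)+q\Delta'(q)=0$, so $\ell'(q,y)=(y-q)\Delta'(q)=2L(q-y)g'(q)$. Hence

$$
F'(q)=2L\,g'(q)\,\big(q-p-g(q)\big).
$$

This is nonpositive for $q<p$ and nonnegative for $q>p$. Integrating from $p$ proves the claim. ∎

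**Definition 2 (Regression oracle).** *An oracle for bucket $i$ answers a context $x_s$ with $a_s\in[-1,1]$. Its state changes only when it is given a target $z_s\in[-1,1]$. On every sequence of $n\ge0$ updates,*

$$
\sum_{s=1}^n(z_s-a_s)^2\le\inf_{g\in\mathcal G_i}\sum_{s=1}^n(z_s-g(x_s))^2+R(n). \tag{2}
$$

Our $R$ is the function $R_{1/4}$ of the original theorem. The original definition also restricts signs in the two end buckets, which we do not use.

**Algorithm (Dewasurendra, 2026).** Let $a_{t,i}$ be the answer of oracle $i$ to $x_t$. Choose a bucket $I_t$ as follows.

1. If $a_{t,0}\le0$, take $I_t=0$. Otherwise, if $a_{t,N}\ge0$, take $I_t=N$.
2. If neither holds, find by bisection an index $i$ with $a_{t,i}\ge0>a_{t,i+1}$. Take $I_t=i+1$ with probability $a_{t,i}/(a_{t,i}-a_{t,i+1})$, and $I_t=i$ otherwise.

Forecast $p_t=I_t/N$ and give the target $z_t=y_t-p_t$ to oracle $I_t$ alone. Write $a_t=a_{t,I_t}$. In case 2, $a_t$ has mean zero over the draw.

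**Lemma 3 (Midpoint bet).** *With probability at least $1-\delta$,*

$$
\sum_{t=1}^T\big[z_t^2-(z_t-a_t)^2\big]\le\frac{T}{2N^2}+8\log\frac1\delta .
$$

*Proof.* Put $m_t=p_t$ in case 1 and $m_t=(i+\frac12)/N$ in case 2. Let

$$
u_t=\tfrac14(y_t-m_t)\,a_t\in[-\tfrac14,\tfrac14].
$$

In case 1, $4u_t$ equals $y_ta_{t,0}\le0$ or $(y_t-1)a_{t,N}\le0$. In case 2, $y_t-m_t$ is fixed before the draw, so $u_t$ has mean zero given everything that precedes the draw. The positive wealth $M=\prod_{t\le T}(1+u_t)$ therefore has $\mathbb EM\le1$. By Markov's inequality, $M\le1/\delta$ with probability at least $1-\delta$.

On every round,

$$
\begin{aligned}
z_t^2-(z_t-a_t)^2
&=\big[8u_t-\tfrac12a_t^2\big]+\big[2(m_t-p_t)a_t-\tfrac12a_t^2\big]\\
&\le 8(u_t-u_t^2)+2(m_t-p_t)^2\\
&\le 8\log(1+u_t)+\frac1{2N^2}.
\end{aligned}
$$

The second line uses $|4u_t|\le|a_t|$ and completes a square. The third uses $|m_t-p_t|\le1/(2N)$ and $\log(1+u)-u+u^2\ge0$ on $[-\frac14,\frac14]$. Indeed, this function vanishes at zero, and its derivative $u(1+2u)/(1+u)$ has the sign of $u$. Summing over $t$ gives the bound $8\log M+T/(2N^2)$. ∎

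**Theorem 4 (Regression reduction).** *Suppose every bucket has an oracle as in Definition 2, and let $n_i$ count the rounds with $I_t=i$. With probability at least $1-\delta$,*

$$
\mathrm{SwapReg}_T(\ell,\mathcal H)\le L\sum_{i=0}^NR(n_i)+\frac{LT}{2N^2}+8L\log\frac1\delta .
$$

*Proof.* Fix a transcript and a selector $\phi$, and put $g_t=g_{p_t,\phi(p_t)(x_t)}$. On the rounds with $I_t=i$, these are the values of one member of $\mathcal G_i$. Lemma 1, followed by (2) in each bucket, bounds the regret against $\phi$ by

$$
L\sum_t\big[z_t^2-(z_t-g_t)^2\big]\le L\sum_iR(n_i)+L\sum_t\big[z_t^2-(z_t-a_t)^2\big].
$$

The right side does not involve $\phi$. Apply Lemma 3. ∎

This completes the proof of the main theorem.

**Resulting rates.** The consequences follow as in the original paper. For concave $R$, Jensen's inequality gives $\sum_iR(n_i)\le(N+1)R(T/(N+1))$. If $R(n)=Cn^\alpha$ with $0\le\alpha<1$, then $N\asymp T^{(1-\alpha)/(3-\alpha)}$ gives time exponent $(1+\alpha)/(3-\alpha)$.

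For $\ell_B$ with $L=1/2$ we have $g_{p,q}=q-p$. Any online regressor with predictions $\hat y_s\in[0,1]$ then supplies an oracle through $a_s=\hat y_s-i/N$. For features in the unit ball of $\mathbb R^d$ and labels in $[0,1]$, the clipped Vovk–Azoury–Warmuth forecaster has square-loss regret at most $\|w\|_2^2+d\log(1+n/d)$ against each linear predictor $w$ (Cesa-Bianchi and Lugosi, 2006, Section 11.8). For $[0,1]$-valued linear classes with $\|w\|_2^2=O(d)$ and $T\ge d$, the choice $N=\lceil(T/d)^{1/3}\rceil$ gives swap regret $\widetilde O(T^{1/3}d^{2/3})$.

For sequential entropy $O(\epsilon^{-\gamma})$, the regression exponent is $\alpha=\gamma/(\gamma+2)$ when $\gamma\le2$ and $\alpha=1-1/\gamma$ when $\gamma\ge2$, up to logarithms (Rakhlin and Sridharan, 2014). The corresponding swap exponent is

$$
\theta(\gamma)=1-\frac{2}{\max\{\gamma+3,\,2\gamma+1\}}
=\begin{cases}(\gamma+1)/(\gamma+3),&\gamma\le2,\\ (2\gamma-1)/(2\gamma+1),&\gamma\ge2.\end{cases}
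$$

## 4 Matching Lower Bounds from One Walk

The adversary reveals the true mean of each label, chosen from $K$ separated anchors. A forecast far from that mean loses directly. A forecast near it identifies the anchor to the selector, which can then exploit the label noise at that anchor. Forecasters in this section may be randomized and may predict anywhere in $[0,1]$.

**Lemma 5 (Stopped-walk comparator).** *Let $d,K,n,T$ be positive integers with $n\le K^2$ and $T\le dKn$. Put $q_k=\frac14+\frac{k}{2K}$ and $\beta=\sqrt n/(8K^2)$. Suppose there are contexts $x_{j,k}$ such that, for each $w\in[-1,1]^d$, some $h_w\in\mathcal H$ satisfies*

$$
h_w(x_{j,k})=q_k+\beta w_j\qquad(j\in[d],\ k\in[K]).
$$

*Then for every forecaster there is a fixed sequence of contexts and labels on which $\mathbb E\,\mathrm{SwapReg}_T(\ell_B,\mathcal H)\ge 2^{-10}\,T/K^2$.*

*Proof.* Fix cells $(j_t,k_t)\in[d]\times[K]$ for $t\le T$, using each cell at most $n$ times. Present $x_{j_t,k_t}$ and draw $y_t\sim\mathrm{Ber}(q_{k_t})$ independently. The noise $\xi_t=y_t-q_{k_t}$ has mean zero and variance in $[\frac3{16},\frac14]$.

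Define $d\times K$ arrays $W_t$, starting from $W_0=0$. Call round $t$ *live* if $|W_{t-1}(j_t,k_t)|\le\frac12$. On a live round, add $\xi_t/(2\sqrt n)$ to that entry. Nothing else changes. Each entry is a martingale in $[-1,1]$ with second moment at most $n\cdot\frac14\cdot\frac1{4n}=\frac1{16}$. By Chebyshev's inequality, each round is live with probability at least $\frac34$.

Let $J(p)$ index an anchor nearest to $p$, with a fixed rule for ties. Choose the selector $\phi(p)=h_{W_T(\cdot,J(p))}$. In round $t$ it predicts $q_{k_t}+\beta\omega_t$, where $\omega_t=W_T(j_t,J(p_t))$. Twice the forecaster's excess loss in that round is

$$
D_t=(p_t-q_{k_t})^2-2(p_t-q_{k_t})\xi_t+2\beta\omega_t\xi_t-\beta^2\omega_t^2 .
$$

Let $\mathbb E_t$ condition on the forecaster's coins and on $y_1,\dots,y_{t-1}$. This fixes $p_t$, so the second term has conditional mean zero. The last term is at least $-\beta^2\ge-1/(64K^2)$. By the martingale property, only the round-$t$ increment of $W$ contributes to $\mathbb E_t[\omega_t\xi_t]$. The remaining two terms are therefore bounded as follows.

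- If $J(p_t)\ne k_t$, the third term has conditional mean zero. The first is at least $1/(16K^2)$, since the anchors are $1/(2K)$ apart.
- If $J(p_t)=k_t$, the first term is nonnegative. The third has conditional mean $\beta\operatorname{Var}(\xi_t)/\sqrt n\ge3/(128K^2)$ on a live round, and zero otherwise.

In both cases $\mathbb E_tD_t\ge\frac{3}{128K^2}\mathbf 1\{t\text{ is live}\}-\frac1{64K^2}$. Hence

$$
\mathbb ED_t\ge\frac9{512K^2}-\frac8{512K^2}=\frac1{512K^2}.
$$

Sum over $t$ and divide by two. Some fixed label sequence attains at least this average. ∎

Both theorems below use contexts $(j,q,s)$ with $q\in[\frac14,\frac34]$ and $s\in[0,\frac18]$. They imply Theorems 9 and 6 of Dewasurendra (2026), respectively.

**Theorem 6 (Linear lower bound).** *On contexts with $j\in[d]$, let*

$$
\mathcal H_d=\{(j,q,s)\mapsto q+sw_j:w\in[-1,1]^d\}.
$$

*This class is convex and has pseudodimension $d$. For every $T\ge d$ and every forecaster, some fixed sequence gives $\mathbb E\,\mathrm{SwapReg}_T(\ell_B,\mathcal H_d)\ge2^{-12}\,T^{1/3}d^{2/3}$.*

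*Proof.* The class is a convex subset of a translate of a $d$-dimensional function space. It shatters the $d$ points $(j,\frac12,\frac18)$ at threshold $\frac12$, so its pseudodimension is $d$. Apply Lemma 5 with $K=\lceil(T/d)^{1/3}\rceil\le2(T/d)^{1/3}$, $n=K^2$, and $x_{j,k}=(j,q_k,\beta)$. ∎

**Theorem 7 (Sequential-entropy lower bound).** *Fix $\gamma>0$. On contexts with $j\in\mathbb N$, consider the convex class*

$$
\mathcal H^{(\gamma)}=\{(j,q,s)\mapsto q+sj^{-1/\gamma}w_j:w\in[-1,1]^{\mathbb N}\}.
$$

*For small $\epsilon$, this class and its induced half-Brier classes $\mathcal G_i$ have sequential $\ell_2$ entropy $O_\gamma(\epsilon^{-\gamma})$ at every depth, and $\Theta_\gamma(\epsilon^{-\gamma})$ at depths at least $\epsilon^{-\gamma}$. For every $T\ge1$ and every forecaster, some fixed sequence gives*

$$
\mathbb E\,\mathrm{SwapReg}_T(\ell_B,\mathcal H^{(\gamma)})\ge2^{-13}\,T^{\theta(\gamma)}.
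$$

*Proof.* Appendix A computes the entropy. Let $\nu=\max\{\gamma+3,2\gamma+1\}$ and $K=\lceil(2T)^{1/\nu}\rceil$. Choose

$$
(n,d)=\begin{cases}(K^2,\ \lfloor K^\gamma\rfloor),&\gamma\le2,\\ (1,\ \lfloor K^{2\gamma}\rfloor),&\gamma>2.\end{cases}
$$

In either case $dKn\ge K^\nu/2\ge T$ and $\beta d^{1/\gamma}\le\frac18$. Thus Lemma 5 applies to the contexts $x_{j,k}=(j,q_k,\beta j^{1/\gamma})$. Finally, $K^2\le4(2T)^{2/\nu}\le8T^{2/\nu}$. ∎

For $\gamma>2$, the earlier lower bound was smaller by a factor of order $(\log T)^{2/(2\gamma+1)}$.

## 5 Discussion and Limitations

The proof separates the three terms of Theorem 4. The oracle term and the rounding term are deterministic. All randomness is carried by the wealth $M$, and the bound holds on every transcript with $\log M$ in place of $\log(1/\delta)$. Since $\mathbb E\log M\le0$, the confidence term disappears in expectation.

The bet is fair only because the label is fixed before the draw, so we inherit the original adversary model. We also inherit the need for a regression oracle. Logarithmic gaps remain between the upper and lower rates. The kernel and canonical-link oracles and the offline results of Dewasurendra (2026) are not revisited here.

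## A Entropy Details

This computation follows the low-entropy case of Dewasurendra (2026), with a volume comparison in place of a sign code. A sequential $\epsilon$-cover on a binary context tree is a set of real-valued trees with the following property. For each hypothesis and each path, some member is within root-mean-square distance $\epsilon$ of the hypothesis along that path. The entropy at depth $n$ is the logarithm of the least cover size on the worst context tree of that depth.

For the upper bound, round each $j^{-1/\gamma}w_j$ toward zero to a multiple of $\epsilon$. This gives a uniform $\epsilon$-cover, and hence a sequential one on every tree. Put $B=\epsilon^{-\gamma}$. Coordinate $j$ takes one value if $j>B$ and at most $3(B/j)^{1/\gamma}$ values otherwise. The entropy is therefore at most

$$
\int_0^B\log\big(3(B/x)^{1/\gamma}\big)\,dx=(\log3+1/\gamma)\,\epsilon^{-\gamma}.
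$$

For the lower bound, let $\epsilon\le1/48$, $m=\lfloor(48\epsilon)^{-\gamma}\rfloor$, and $n\ge m$. Take a tree whose levels cycle through the contexts $(j,\frac12,\frac18)$ for $j\in[m]$, and fix one path. Each context occurs on it at least $n/(2m)$ times. The value vectors of the class on these $m$ contexts contain a cube of side $m^{-1/\gamma}/4\ge12\epsilon$.

Average each member of a sequential $\epsilon$-cover over the occurrences of each context on the path. By Jensen's inequality, Euclidean balls of radius $\epsilon\sqrt{2m}$ around the resulting vectors cover the cube. Each ball has volume at most $(4\pi e\epsilon^2)^{m/2}\le(6\epsilon)^m$. The cover thus has at least $2^m$ members, and the entropy is $\Omega_\gamma(\epsilon^{-\gamma})$.

For half-Brier loss, each $\mathcal G_i$ is a translate of $\mathcal H^{(\gamma)}/(2L)$. Both estimates carry over, whether $L=1/2$ or $L=1$.
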